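# Averaged SGD under Heterogeneous Sampling Costs: A Short Proof of the Central Limit Theorem via a Random Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic optimality of the HeteRSGD algorithm of Chen, Lu, Qian, Wang and Yin rests on a central limit theorem for averaged stochastic gradient descent with adaptive importance sampling, normalized by the cumulative sampling cost. We give a short, self-contained proof of this theorem. The gradient noise is split into a bounded part and a vanishing part, and all errors are measured against one random weight. The proof needs no linearized process, matrix products, coupling, stopping times or almost sure convergence of the iterates, and it lets the sampling probabilities decay faster. The theorem also needs one correction. Its original proof uses a quadratic bound on the Taylor remainder of the gradient, which the stated $C^2$ hypothesis does not imply, and under that hypothesis alone the statement is false. We prove all of its conclusions under a weaker remainder bound, which we show to be sharp.

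## 1 INTRODUCTION

This paper concerns stochastic methods for minimizing an average of $n$ functions,

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$

when some gradients $\nabla f_i$ are more expensive to evaluate than others. Chen et al. (2023) run stochastic gradient descent (SGD) with a sampling distribution $p^k$ that is learned along the way and trades cost against variance. Their main result, Theorem 4.8, is a central limit theorem (CLT) for the averaged iterate, scaled by the cost spent so far. It applies to a whole class of sampling rules, and HeteRSGD is the rule that minimizes the resulting asymptotic gradient error.

The difficulty is that the probabilities $p_i^k$ are random, converge at no prescribed rate, and may tend to zero. The gradient estimator divides by them, so the usual uniform bounds on its variance and Lipschitz constant are unavailable. The original proof passes through eleven auxiliary statements. This raises the question:

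*Can the CLT be read off directly from the SGD recursion, without restricting the sampling rule further?* (P)

We answer (P) with two devices. First, the noise is a linear combination of the errors in the sampling frequencies, and we freeze the coefficients of this combination at their limits. The frozen noise is bounded, so its CLT takes a few lines. Second, we multiply every error by a decreasing random weight that absorbs the excursions of $p^k$. One scalar recursion then controls everything else.

Our contributions are as follows.

1. We prove the three limits of Chen et al. (2023, Theorem 4.8) from two elementary lemmas. The only outside tools are textbook facts: the strong law of large numbers, Lévy's continuity theorem and Slutsky's theorem.
2. We replace their three conditions on the lower bound $w_k/n$ for the sampling probabilities by a single weaker one, and we drop their nondegeneracy assumption.
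3. We show that the smoothness hypothesis in the printed statement is insufficient. We give a sharp replacement, weaker than the bound that the original proof uses.

**Related Work** The CLT for averaged SGD is due to Ruppert (1988) and Polyak and Juditsky (1992). Chen et al. (2023) follow the latter in comparing SGD with a linear recursion. We instead sum the recursion by parts. This step is well known: it appears in Bach and Moulines (2011), in the finite-time analysis of Chen et al. (2023, Appendix D), and in An and Huo (2026). The closest precedent for our weighted estimate is Fort (2015, Proposition 3.1), which bounds the error on localizing events, given that the iterates converge. Rescaling by a predictable factor is familiar from Robbins and Siegmund (1971), and our induction is of the type used by Chung (1954). The characteristic function argument for bounded martingale differences is classical; see Hall and Heyde (1980) for the general theory.

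On the question of smoothness, Polyak and Juditsky (1992) already allow a Hölder-type remainder matched to the stepsize. It is also known that averaging can fail without a Lipschitz Hessian (Li, 2024, Section 2.2). Our counterexample places this failure inside the hypotheses of Chen et al. (2023), at the critical exponent.

**Organization** Section 2 fixes the setting. Section 3 states the results, introduces the two devices, and compares the argument with earlier ones. Section 4 concludes. Appendix A contains the proof of the CLT, and Appendix B the counterexample.

## 2 SGD WITH ADAPTIVE SAMPLING

**Notations** We write $\|\cdot\|$ for the Euclidean norm, $\Delta_n$ for the probability simplex, $[\cdot]$ for the integer part, and $\Rightarrow$ for convergence in distribution. By convention $0/0=0$. The $\sigma$-algebra $\mathcal F_k$ records the initial point $x_1$ and everything observed in the first $k$ iterations, and $\mathbb E_k:=\mathbb E[\,\cdot\,|\mathcal F_{k-1}]$.

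At iteration $k$, the algorithm chooses an $\mathcal F_{k-1}$-measurable $p^k\in\Delta_n$. It then draws a fixed number $b$ of indices, which are i.i.d. with law $p^k$ given $\mathcal F_{k-1}$. Let $\hat p_i^k$ be the fraction of these indices equal to $i$. The update is

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\sum_{i=1}^n\hat p_i^k\,a_i^k,\qquad a_i^k:=\frac{\nabla f_i(x_k)}{np_i^k}.\tag{2.1}$$

This is Algorithm 1 of Chen et al. (2023) with batch size $b$. We make four assumptions.

**Assumption 2.1.** *For each $i$, the costs $\hat c_{i,1},\hat c_{i,2},\dots$ of the successive evaluations of $\nabla f_i$ are i.i.d. and positive, with finite mean $c_i$.*

**Assumption 2.2.** *Each $\nabla f_i$ is $L$-Lipschitz. The function $f$ is $\mu$-strongly convex, and it is twice differentiable at its minimizer $x^*$.*

**Assumption 2.3.** *There is a deterministic $p^*\in\Delta_n$ such that $p^k\to p^*$ a.s., and $p_i^*>0$ whenever $\nabla f_i(x^*)\ne0$.*

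**Assumption 2.4.** *The stepsize is $\alpha_k=\alpha_1/k^\beta$ with $\alpha_1>0$ and $\beta\in(1/2,1)$. There are deterministic $w_k\in(0,1]$ with $p_i^k\ge w_k/n$ for all $i,k$, and $\alpha_k/w_k\to0$.*

The results involve the following quantities.

- The error is $e_k:=x_k-x^*$. The Hessian is $H:=\nabla^2f(x^*)$, so that $\mu I\preceq H\preceq LI$. The Taylor remainder is $r(x):=\nabla f(x)-H(x-x^*)$.
- Before iteration $k$, index $i$ has been drawn $s_i^k:=b\sum_{j<k}\hat p_i^j$ times. The total cost so far is $\mathrm{cost}_k:=\sum_i\sum_{l\le s_i^k}\hat c_{i,l}$.
- The limiting cost and covariance of one sample are
$$c^*:=\sum_{i=1}^np_i^*c_i,\qquad G:=\sum_{i=1}^n\frac{\nabla f_i(x^*)\nabla f_i(x^*)^T}{n^2p_i^*}.$$
- For $\gamma\in[0,1)$, the averaged iterate and averaged remainder are
$$\bar x_{k,\gamma}:=\frac1{(1-\gamma)k}\sum_{j=[\gamma k]+1}^kx_j,\qquad \bar r_{k,\gamma}:=\frac1{(1-\gamma)k}\sum_{j=[\gamma k]+1}^kr(x_j).$$

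## 3 CONVERGENCE ANALYSIS

We state the theorem in Subsection 3.1, set up its proof in Subsection 3.2, and compare it with existing proofs in Subsection 3.3.

### 3.1 The Central Limit Theorem

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold and let $\gamma\in[0,1)$.*

*(i) If*
$$\|r(x)\|=o\big(\|x-x^*\|^{1/\beta}\big)\quad\text{as }x\to x^*,\tag{R}$$
*then $z_k:=\bar x_{k,\gamma}$ satisfies*

$$\sqrt{\mathrm{cost}_k}\,(z_k-x^*)\Rightarrow\mathcal N\Big(0,\frac{c^*}{1-\gamma}H^{-1}GH^{-1}\Big),\tag{3.1}$$

$$\sqrt{\mathrm{cost}_k}\,\nabla f(z_k)\Rightarrow\mathcal N\Big(0,\frac{c^*}{1-\gamma}G\Big),\tag{3.2}$$

$$\mathrm{cost}_k\,\big(f(z_k)-f(x^*)\big)\Rightarrow\Big\|\mathcal N\Big(0,\frac{c^*}{2(1-\gamma)}H^{-1/2}GH^{-1/2}\Big)\Big\|^2.\tag{3.3}$$

*(ii) Without (R), the same limits hold for $z_k:=\bar x_{k,\gamma}+H^{-1}\bar r_{k,\gamma}$.*

The conclusions of part (i) are exactly those of Chen et al. (2023, Theorem 4.8). The hypotheses differ in two respects.

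*Sampling.* That theorem assumes that some $\nabla f_i(x^*)$ is nonzero, that $w_k$ is nonincreasing, that $\alpha_k/w_k^2\to0$, and that $\sum_k\alpha_k/(w_k\sqrt k)<\infty$. We keep only the consequence $\alpha_k/w_k\to0$. For $w_k=k^{-\kappa}$, the admissible range grows from $\kappa<\beta-1/2$ to $\kappa<\beta$.

*Smoothness.* The printed statement assumes that $f$ is $C^2$ near $x^*$. The proof of their Theorem B.2 infers from this that $\|r(x)\|=O(\|x-x^*\|^2)$, and then relies on that bound. The quadratic bound implies (R) because $1/\beta<2$, so part (i) covers every case in which the original proof is valid. However, $C^2$ smoothness gives only $\|r(x)\|=o(\|x-x^*\|)$, and no argument can close this gap:

**Proposition 3.2.** *For every $\beta\in(1/2,1)$ there is an instance that satisfies all the printed hypotheses of Chen et al. (2023, Theorem 4.8) and has $\|r(x)\|=O(\|x-x^*\|^{1/\beta})$, but for which (3.1) fails with $z_k=\bar x_{k,\gamma}$ for every $\gamma\in[0,1)$.*

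Thus the $o$ in (R) cannot be relaxed to $O$. Part (ii) of the theorem shows what remains true under the printed hypotheses alone. Proposition 3.2 is proved in Appendix B and is not used in the proof of Theorem 3.1.

### 3.2 Frozen Noise and a Random Weight

Let $v_1,\dots,v_n$ be $\mathcal F_{k-1}$-measurable vectors. Given $\mathcal F_{k-1}$, the vector $Y=\sum_i(\hat p_i^k-p_i^k)v_i$ is a centered mean of $b$ i.i.d. draws from a finite set. Hence $\mathbb E_kY=0$ and

$$b\,\mathbb E_k[YY^T]=\sum_ip_i^kv_iv_i^T-\Big(\sum_ip_i^kv_i\Big)\Big(\sum_ip_i^kv_i\Big)^T,\qquad \mathbb E_k\|Y\|^2\le\sum_ip_i^k\|v_i\|^2.\tag{3.4}$$

The noise $g_k-\nabla f(x_k)$ has this form with $v_i=a_i^k$. We freeze the coefficients at $a_i:=\nabla f_i(x^*)/(np_i^*)$ and write

$$g_k=\nabla f(x_k)+\zeta_k+\eta_k,\qquad \zeta_k:=\sum_i(\hat p_i^k-p_i^k)a_i,\qquad \eta_k:=\sum_i(\hat p_i^k-p_i^k)(a_i^k-a_i).\tag{3.5}$$

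The frozen part is bounded by a constant: $\|\zeta_k\|\le B:=2\max_i\|a_i\|$. To bound the other part, add and subtract $\nabla f_i(x^*)/(np_i^k)$ in $a_i^k-a_i$. Then (3.4), the Lipschitz bound and $p_i^k\ge w_k/n$ give

$$\mathbb E_k\|\eta_k\|^2\le\frac{2L^2}{w_k}\|e_k\|^2+\delta_k,\qquad \delta_k:=2\sum_ip_i^k\Big\|\frac{\nabla f_i(x^*)}{np_i^k}-a_i\Big\|^2.\tag{3.6}$$

We have $\delta_k\to0$ a.s., because the terms with $\nabla f_i(x^*)=0$ vanish and the others have $p_i^k\to p_i^*>0$. This convergence gives no control of $\mathbb E\delta_k$, so we introduce the weight

$$W_k:=\Big(1+\|e_1\|^2+\max_{j\le k}\delta_j\Big)^{-1}.$$

It is $\mathcal F_{k-1}$-measurable and satisfies $W_k\delta_k\le1$. It decreases to a limit $W\le 1$, and $W>0$ a.s. since a convergent sequence is bounded. If $X$ is $\mathcal F_{k-1}$-measurable and $Y$ is as above, then $\mathbb E_k\|X+Y\|^2=\|X\|^2+\mathbb E_k\|Y\|^2$. Multiplying by $W_k\ge W_{k+1}$ and taking expectations gives

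$$\mathbb E\big[W_{k+1}\|X+Y\|^2\big]\le\mathbb E\big[W_k\|X\|^2\big]+\mathbb E\big[W_k\|Y\|^2\big].\tag{3.7}$$

The first lemma says that, under this weight, SGD has the same rate as with bounded noise.

**Lemma 3.3.** *Under Assumptions 2.2–2.4, $\mathbb E[W_k\|e_k\|^2]=O(\alpha_k)$ and $\mathbb E[W_k\|\eta_k\|^2]\to0$.*

The second lemma concerns only the sampling, and its proof never refers to the iterates.

**Lemma 3.4.** *Under Assumptions 2.1–2.3, $\mathrm{cost}_k/k\to bc^*$ in probability, and*
$$\frac1{\sqrt k}\sum_{j=[\gamma k]+1}^k\zeta_j\Rightarrow\mathcal N\Big(0,\frac{1-\gamma}{b}G\Big).$$

Theorem 3.1 follows by summing the identity $He_j=-\zeta_j+g_j-\eta_j-r(x_j)$. Lemma 3.4 gives the limit of the first term, and Lemma 3.3 makes each of the other three negligible. Appendix A gives the details and proves both lemmas.

### 3.3 Comparison with Existing Proofs

We know of no proof of this theorem other than the original one. The table shows what replaces each of its parts.

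| Task | Chen et al. (2023) | This paper |
|---|---|---|
| Control of the iterates | $L^2$ and a.s. convergence, then a rate (Theorem 4.2, Lemmas 4.3, B.5) | Lemma 3.3 |
| Reduction to the noise | Linearized process, matrix products and localization (Theorems B.1, B.2, Lemmas B.3, B.4, B.7, B.8) | Estimates (A.1)–(A.3) |
| Limits of the noise and the cost | Coupling, localization and martingale convergence (Lemma B.6, Proposition 4.7) | Lemma 3.4 |

The known short arguments by summation by parts do not cover this setting as they stand. Bach and Moulines (2011) and An and Huo (2026) assume uniform bounds on the noise. The bound available from Chen et al. (2023, Lemma B.5) is $\mathbb E\|e_k\|^2=O(\alpha_k/w_k)$, which controls the boundary term $e_{k+1}/\alpha_k$ only to order $(\alpha_kw_k)^{-1/2}$. For $\beta=0.9$ and $w_k=k^{-0.3}$, a choice their theorem allows, this is $k^{0.6}$, whereas $o(\sqrt k)$ is needed. The weight removes the factor $1/w_k$.

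The general result of Fort (2015, Theorem 3.2) allows localized noise bounds. It requires $f\in C^3$ near $x^*$ and a nonsingular limiting covariance, and it leaves the convergence of the iterates and the CLT for the noise to be verified separately.

## 4 CONCLUSION

The cost-normalized CLT behind HeteRSGD follows from one weighted mean-square recursion and a CLT for bounded increments. The argument needs only $\alpha_k/w_k\to0$, and it identifies (R) as a sharp smoothness condition. The finite-time bounds and the last-iterate CLT of Chen et al. (2023) are separate results that we have not treated.

## A PROOF FOR THEOREM 3.1

We first deduce the theorem from the two lemmas, which are then proved in Subsections A.1 and A.2. Throughout, $m:=[\gamma k]$.

*Proof of Theorem 3.1.* Call a sequence of random vectors $(v_j)$ *negligible* if $\mathbb E\big[W\|\sum_{j\le k}v_j\|\big]=o(\sqrt k)$. Since $W>0$ a.s., this implies that $k^{-1/2}\sum_{j=m+1}^kv_j\to0$ in probability. By Lemma 3.3, Jensen's inequality and $W\le W_j\le1$,

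$$\mathbb E\big[W\|e_j\|^s\big]\le\big(\mathbb E[W_j\|e_j\|^2]\big)^{s/2}=O(j^{-s\beta/2})\qquad(0<s\le2).$$

*The sequence $(g_j)$ is negligible.* By (2.1), $\alpha_1g_j=j^\beta(e_j-e_{j+1})$. Summation by parts gives

$$\alpha_1\sum_{j\le k}g_j=\sum_{j\le k}\big(j^\beta-(j-1)^\beta\big)e_j-k^\beta e_{k+1}.$$

Since $0\le j^\beta-(j-1)^\beta\le j^{\beta-1}$ and $\beta<1$,

$$\mathbb E\Big[W\Big\|\sum_{j\le k}g_j\Big\|\Big]=O\Big(\sum_{j\le k}j^{\beta/2-1}+k^{\beta/2}\Big)=O(k^{\beta/2})=o(\sqrt k).\tag{A.1}$$

*The sequence $(\eta_j)$ is negligible.* Iterating (3.7) and applying Lemma 3.3, we get

$$\mathbb E\Big[W\Big\|\sum_{j\le k}\eta_j\Big\|^2\Big]\le\sum_{j\le k}\mathbb E\big[W_j\|\eta_j\|^2\big]=o(k).\tag{A.2}$$

The claim follows by the Cauchy–Schwarz inequality.

*Under (R), the sequence $(r(x_j))$ is negligible.* Fix $\epsilon>0$. Using (R) near $x^*$ and $\|r(x)\|\le2L\|x-x^*\|$ elsewhere, we find $C_\epsilon$ such that $\|r(x)\|\le\epsilon\|x-x^*\|^{1/\beta}+C_\epsilon\|x-x^*\|^2$ for all $x$. Hence

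$$\mathbb E\big[W\|r(x_j)\|\big]\le C\big(\epsilon j^{-1/2}+C_\epsilon j^{-\beta}\big),\tag{A.3}$$

with $C$ independent of $\epsilon$ and $j$. Since $\beta>1/2$ and $\epsilon$ is arbitrary, the left side is $o(j^{-1/2})$. Its sum over $j\le k$ is therefore $o(\sqrt k)$.

Now take $z_k=\bar x_{k,\gamma}+H^{-1}\bar r_{k,\gamma}$. By (3.5) and $k-m=(1-\gamma)k+O(1)$,

$$\sqrt k\,H(z_k-x^*)=\frac1{(1-\gamma)\sqrt k}\sum_{j=m+1}^k(-\zeta_j+g_j-\eta_j)+O(k^{-1/2}).$$

By Lemma 3.4, (A.1) and (A.2), this converges in distribution to $\mathcal N\big(0,G/((1-\gamma)b)\big)$. Under (R) we also have $\sqrt k\,\bar r_{k,\gamma}\to0$ in probability, so the same limit holds for $z_k=\bar x_{k,\gamma}$.

In both cases, (3.1) follows from $\mathrm{cost}_k/k\to bc^*$ and Slutsky's theorem. The limits (3.2) and (3.3) follow from (3.1) and the expansions

$$\nabla f(x^*+e)=He+o(\|e\|),\qquad f(x^*+e)-f(x^*)=\tfrac12\|H^{1/2}e\|^2+o(\|e\|^2).\qquad\square$$

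### A.1 Proof of Lemma 3.3

Let $u_k:=\mathbb E[W_k\|e_k\|^2]$, so that $u_1\le1$. By (3.6),

$$\mathbb E\big[W_k\|\eta_k\|^2\big]\le2L^2u_k/w_k+\mathbb E[W_k\delta_k].\tag{A.4}$$

Apply (3.7) to $e_{k+1}=X+Y$, where $X=e_k-\alpha_k\nabla f(x_k)$ and $Y=-\alpha_k(\zeta_k+\eta_k)$. Strong convexity and the Lipschitz bound give $\|X\|^2\le(1-2\mu\alpha_k+L^2\alpha_k^2)\|e_k\|^2$. Also $\|Y\|^2\le2\alpha_k^2(B^2+\|\eta_k\|^2)$. Using (A.4), $W_k\delta_k\le1$ and $w_k\le1$, we obtain

$$u_{k+1}\le\big(1-2\mu\alpha_k+5L^2\alpha_k^2/w_k\big)u_k+C\alpha_k^2,\qquad C:=2B^2+2.$$

In particular, every $u_k$ is finite. By Assumption 2.4, there is $k_0$ such that $5L^2\alpha_k/w_k\le\mu$ and $2/k\le\mu\alpha_k\le1$ for all $k\ge k_0$. Put $K:=\max(2C/\mu,\,u_{k_0}/\alpha_{k_0})$. If $k\ge k_0$ and $u_k\le K\alpha_k$, then

$$u_{k+1}\le(1-\mu\alpha_k)K\alpha_k+C\alpha_k^2\le K\alpha_k\Big(1-\frac{\mu\alpha_k}2\Big)\le K\alpha_k\Big(1-\frac1k\Big)\le K\alpha_{k+1}.$$

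By induction, $u_k=O(\alpha_k)$. The first term on the right of (A.4) is therefore $O(\alpha_k/w_k)$, which tends to $0$. The second tends to $0$ by bounded convergence. $\square$

### A.2 Proof of Lemma 3.4

*The cost.* The variables $\hat p_i^j-p_i^j$ are martingale differences bounded by $1$, so their sum over $j<k$ has second moment at most $k$. Together with $p_i^j\to p_i^*$, this gives $s_i^k/k\to bp_i^*$ in probability. The strong law of large numbers gives $\max_{s\le bk}\big|\sum_{l\le s}(\hat c_{i,l}-c_i)\big|=o(k)$ a.s. Since $s_i^k\le bk$, we have $\mathrm{cost}_k=\sum_ic_is_i^k+o(k)$ a.s., and the first claim follows.

*The noise.* By Assumption 2.3, $\sum_ip_i^*a_i=\nabla f(x^*)=0$ and $\sum_ip_i^*a_ia_i^T=G$. Fix $t\in\mathbb R^d$. Then (3.4) shows that

$$\sigma_l^2:=\mathbb E_l\big[(t^T\zeta_l)^2\big]\to\sigma^2:=t^TGt/b$$

almost surely, and hence in $L^1$ because $\zeta_l$ is bounded. For $m\le l\le k$, let

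$$\phi_l:=\mathbb E\exp\Big(\frac{\mathrm i}{\sqrt k}\sum_{j=m+1}^lt^T\zeta_j\Big),\qquad\text{so that }\phi_m=1.$$

Since $\mathbb E_l\zeta_l=0$ and $\|\zeta_l\|\le B$, Taylor's formula gives $\mathbb E_l\exp(\mathrm i\,t^T\zeta_l/\sqrt k)=1-\sigma_l^2/(2k)+O(k^{-3/2})$, with a constant depending only on $B\|t\|$. Conditioning on $\mathcal F_{l-1}$ therefore yields

$$\Big|\phi_l-\Big(1-\frac{\sigma^2}{2k}\Big)\phi_{l-1}\Big|\le\frac{\mathbb E|\sigma_l^2-\sigma^2|}{2k}+O(k^{-3/2})\qquad(m<l\le k).$$

For $k\ge\sigma^2$ the factor $1-\sigma^2/(2k)$ lies in $[0,1]$, so iterating gives

$$\Big|\phi_k-\Big(1-\frac{\sigma^2}{2k}\Big)^{k-m}\Big|\le\frac1{2k}\sum_{l\le k}\mathbb E|\sigma_l^2-\sigma^2|+O(k^{-1/2})\to0.$$

Thus $\phi_k\to e^{-(1-\gamma)\sigma^2/2}$, and Lévy's continuity theorem gives the second claim. $\square$

## B PROOF FOR PROPOSITION 3.2

*The instance.* Let $q:=1/\beta\in(1,2)$. Define $f$ on $\mathbb R$ by $f(0)=f'(0)=0$ and

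$$f''(x)=1+\tfrac12\operatorname{sgn}(x)\min(|x|,1)^{q-1}\in[\tfrac12,\tfrac32].$$

Then $f$ is $C^2$ and strongly convex with Lipschitz gradient. We have $x^*=0$, $H=1$, and $r(x)=|x|^q/(2q)$ on $[-1,1]$.

Take $n=2$, $f_1(x)=f(x)+x/2$ and $f_2(x)=f(x)-x/2$, with unit costs. Let $b=1$, $p^k=(1/2,1/2)$, $w_k=1$, $\alpha_k=k^{-\beta}/3$ and $x_1=1$. Assumptions 2.1–2.4 hold, as do the further hypotheses of Chen et al. (2023) listed in Subsection 3.1. Moreover $\mathrm{cost}_k=k-1$, $\eta_k=0$ and $W_k=W=1/2$. The recursion is

$$x_{k+1}=y_k-\alpha_k\zeta_k,\qquad y_k:=x_k-\alpha_kf'(x_k),$$

where the $\zeta_k$ are i.i.d. and uniform on $\{\pm1/2\}$. The bounds on $f''$ give

$$(1-\tfrac32\alpha_k)|x_k|\le|y_k|\le(1-\tfrac12\alpha_k)|x_k|.$$

In particular, $|x_k|\le1$ for all $k$, by induction.

*The iterates have size $\sqrt{\alpha_k}$.* We have $\mathbb Ex_{k+1}^2\ge(1-3\alpha_k)\mathbb Ex_k^2+\alpha_k^2/4$, so $\mathbb Ex_k^2\ge\alpha_k/12$ by induction. Lemma 3.3 gives $\mathbb Ex_k^2=O(\alpha_k)$. Hence, for some constant $C$,

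$$\mathbb Ex_{k+1}^4=\mathbb Ey_k^4+\tfrac32\alpha_k^2\,\mathbb Ey_k^2+\tfrac1{16}\alpha_k^4\le(1-\tfrac12\alpha_k)\mathbb Ex_k^4+C\alpha_k^3.$$

Let $K\ge4C$, and let $k$ be large enough that $\alpha_k\ge8/k$. Then $\mathbb Ex_k^4\le K\alpha_k^2$ implies $\mathbb Ex_{k+1}^4\le K\alpha_k^2(1-2/k)\le K\alpha_{k+1}^2$. Thus $\mathbb Ex_k^4=O(\alpha_k^2)$.

Hölder's inequality gives

$$\mathbb Ex_k^2\le(\mathbb E|x_k|^q)^{\frac2{4-q}}(\mathbb Ex_k^4)^{\frac{2-q}{4-q}},\qquad \mathbb E|x_k|^{2q}\le(\mathbb Ex_k^4)^{q/2}.$$

Since $\alpha_k^{q/2}$ is a constant multiple of $k^{-1/2}$, there are constants $c,C'>0$ such that

$$\mathbb E\,r(x_k)\ge c\,k^{-1/2},\qquad\big(\mathbb E[r(x_k)^2]\big)^{1/2}\le C'k^{-1/2}.\tag{B.1}$$

*The bias persists.* With $m=[\gamma k]$, (3.5) gives

$$(1-\gamma)\sqrt k\,\bar x_{k,\gamma}=\frac1{\sqrt k}\sum_{j=m+1}^kg_j-\frac1{\sqrt k}\sum_{j=m+1}^k\zeta_j-\frac1{\sqrt k}\sum_{j=m+1}^kr(x_j).$$

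The first normalized sum tends to $0$ in $L^1$ by (A.1), which did not use (R). The second is centered and bounded in $L^2$. By (B.1), the third is bounded in $L^2$ and has mean at least $c(1-\gamma)$.

Hence the sequence $\sqrt{\mathrm{cost}_k}\,\bar x_{k,\gamma}$ is uniformly integrable, and the upper limit of its means is at most $-c<0$. It cannot converge in distribution to a centered Gaussian, so (3.1) fails. $\square$
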